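\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Lr}{\mathcal L_\rho}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact conditions for fast rates and strong convergence of a Tikhonov regularized inertial primal-dual dynamical system with time scaling and vanishing damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial primal-dual system of Zhu, Hu and Fang for linearly constrained convex optimization in Hilbert spaces. It has damping $\alpha/t$, time scaling $\beta(t)$, and a Tikhonov term $\epsilon(t)x$ in the primal equation only. In the interior of the usual parameter range, we characterize its convergence properties through $R(t)=t^2\beta(t)\epsilon(t)$. The primal trajectory converges strongly to the minimal norm solution for every problem with a convex $C^1$ objective if and only if $\int^{\infty}R(t)\,dt/t=+\infty$ and $1+R$ is nondecreasing up to a constant factor. No ball condition on the trajectory and no closed range condition on the constraint operator is needed. The rate $o(1/(t^2\beta(t)))$ for the gap, the objective residual and the feasibility violation holds for every problem if and only if $R$ is bounded, and so does the weak convergence of the primal-dual trajectory. Finally, we give a slowly varying $R\to+\infty$ for which strong convergence holds for all finite-dimensional problems with Lipschitz gradient, whereas an infinite-dimensional problem with Lipschitz gradient has an unbounded primal trajectory.
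\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivation}

Throughout, $\X$ and $\Y$ are real Hilbert spaces and $\X\times\Y$ carries the product Hilbert norm. Given a convex, continuously differentiable $f:\X\to\R$, a bounded linear operator $A:\X\to\Y$ with adjoint $A^T$, and $b\in\Y$, consider
\begin{equation}\label{P}
\min_{x\in\X}\ f(x)\quad\text{s.t.}\quad Ax=b .
\end{equation}
For $\rho\ge0$, its augmented Lagrangian is
\[
\Lr(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}+\frac\rho2\|Ax-b\|^2 .
\]
The saddle points of $\Lr$ form the set $\Omega=\{(x,\lambda):\nabla f(x)+A^T\lambda=0,\ Ax=b\}$. We call Problem \eqref{P} \emph{admissible} if $\Omega\neq\emptyset$, and we only consider such problems. Then $\Omega=S\times S_d$, where $S$ is the solution set of \eqref{P} and $S_d=\lambda^*+\ker A^T$ for any multiplier $\lambda^*$. We fix $\lambda^*\in S_d$ and write $x^*=\operatorname{Proj}_S0$ for the minimal norm solution.

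Zhu, Hu and Fang \cite{ZHF} introduced the system
\begin{equation}\label{sys}
\begin{cases}
\ddot x+\dfrac\alpha t\dot x=-\beta(t)\Big(\nabla f(x)+A^T(\lambda+\theta t\dot\lambda)+\rho A^T(Ax-b)+\epsilon(t)x\Big),\\[2mm]
\ddot\lambda+\dfrac\alpha t\dot\lambda=\beta(t)\big(A(x+\theta t\dot x)-b\big),
\end{cases}
\end{equation}
where $t\ge t_0>0$. A \emph{trajectory} is a $C^2$ solution on $[t_0,+\infty)$. When $\nabla f$ is Lipschitz continuous, all initial data generate a unique trajectory. Our results concern every trajectory, and Lipschitz continuity is assumed only where stated. We use two sets of conditions on the parameters.

\begin{assumption}\label{A1}
The functions $\beta>0$ and $\epsilon\ge0$ are $C^1$ on $[t_0,+\infty)$, $\epsilon$ is nonincreasing and tends to $0$, and
\[
\alpha>1,\qquad \theta\ge\frac1{\alpha-1},\qquad\rho\ge0,\qquad t\dot\beta(t)\le\frac{1-2\theta}{\theta}\beta(t).
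\]
\end{assumption}

\begin{assumption}\label{A2}
Assumption \ref{A1} holds, and
\[
\theta>\frac1{\alpha-1},\qquad -2<\inf_{t\ge t_0}\frac{t\dot\beta(t)}{\beta(t)}\le\sup_{t\ge t_0}\frac{t\dot\beta(t)}{\beta(t)}<\frac{1-2\theta}{\theta}.
\]
\end{assumption}

Assumption \ref{A1} is the basic setting of \cite{ZHF}. Assumption \ref{A2} contains the parameter range of the weak convergence theorem of \cite{ZHF}. For $\beta\equiv1$ it amounts to $\frac1{\alpha-1}<\theta<\frac12$. Put
\[
R(t)=t^2\beta(t)\epsilon(t),\qquad M(t)=1+\max_{t_0\le\tau\le t}R(\tau).
\]

Two disjoint regimes are treated in \cite{ZHF}. If $\int_{t_0}^\infty t\beta\epsilon\,dt<+\infty$, there are rates $\mathcal O(1/(t^2\beta(t)))$ and the trajectory converges weakly \cite[Theorems 3.1 and 4.2]{ZHF}. If $R(t)\to+\infty$ and $\int_{t_0}^\infty\beta\epsilon\,dt/t<+\infty$, then $\liminf_{t\to\infty}\|x(t)-x^*\|=0$ \cite[Theorem 5.1]{ZHF}. A full limit is obtained there under a \emph{ball condition}: eventually either $\|x(t)\|<\|x^*\|$ always, or $\|x(t)\|\ge\|x^*\|$ always.

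Under Assumption \ref{A2}, we replace these sufficient conditions by necessary and sufficient ones. Our main result, Theorem \ref{Tstrong}, states that $\|x(t)-x^*\|\to0$ for all admissible problems and all trajectories if and only if
\begin{equation}\label{div}
\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)\,dt=+\infty
\end{equation}
and
\begin{equation}\label{ai}
\sup_{t\ge t_0}\frac{M(t)}{1+R(t)}<+\infty .
\end{equation}
Condition \eqref{ai} holds for every bounded $R$ and for every nondecreasing $R$. We also prove that the fast rates, improved from $\mathcal O$ to $o$, and the weak convergence of $(x(t),\lambda(t))$ are guaranteed exactly when $R$ is bounded (Theorems \ref{Tfast} and \ref{Tweak}). Hence fast rates, convergence of the multiplier and strong convergence to $x^*$ are guaranteed together exactly when $R$ is bounded and \eqref{div} holds. Examples are $\beta\epsilon=c/t^2$ and $\beta\epsilon=c/(t^2\ln t)$, which lie in neither regime of \cite{ZHF}.

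The difficulty is that the dual equation has no Tikhonov term, so the usual energy inequality does not dissipate $\|\lambda-\lambda^*\|^2$. If the range of $A$ is not closed, the multiplier can store energy while $R$ is large and return it to the primal variable after $R$ has decreased. This is the origin of \eqref{ai}, and Example \ref{Ex3} shows that the effect is infinite-dimensional. We control the stored energy with a Lyapunov function that is maximized over its reference point.

\subsection{Related works}

\subsubsection{Inertial dynamical systems for the unconstrained problem}

For $A=0$, $b=0$ and $\beta\equiv1$, the primal equation of \eqref{sys} is
\[
\text{(AVD)}_\epsilon\qquad \ddot x+\frac\alpha t\dot x+\nabla f(x)+\epsilon(t)x=0 .
\]
The case $\epsilon=0$ is the model of Su, Boyd and Cand\`es \cite{SBC} for Nesterov's method. With constant damping, Attouch and Czarnecki \cite{AC} proved that a nonintegrable $\epsilon$ selects $x^*$. Cominetti, Peypouquet and Sorin \cite{CPS} treated first order flows. For $\text{(AVD)}_\epsilon$, Attouch, Chbani and Riahi \cite{ACR} obtained a lower limit statement, with full convergence under the ball condition. Attouch and L\'aszl\'o \cite{AL} did the same for $\epsilon=c/t^2$. Recently Li, He and Xiao \cite{LHX} removed the ball condition in Hilbert spaces for $\epsilon=c/t^p$, when $0<p<2$ and $\alpha\ge3$, or $p=2$ and $\alpha>3$.

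\subsubsection{Inertial primal-dual dynamical systems for the constrained problem}

System \eqref{sys} with $\epsilon=0$ and $\beta\equiv1$ is due to Zeng, Lei and Chen \cite{ZLC}. Bo\c t and Nguyen \cite{BN} proved $\mathcal O(t^{-2})$ rates and weak convergence for it, and Hulett and Nguyen \cite{HN} added time scaling. He, Huang, Xiao and Fang \cite{HHXF} obtained convergence and $o(t^{-2})$ rates in finite dimension without a Lipschitz gradient. Systems with a first order dual equation were studied in \cite{HHF}, and with Tikhonov regularization in \cite{ZHF1,ZHF2}.

Besides \cite{ZHF}, the works closest to ours are two papers of Li and Xiao. Both prove strong convergence without the ball condition, together with little-$o$ rates, and both cover $\epsilon=c/t^2$. The paper \cite{LX1} treats a mixed-order system with damping proportional to $\sqrt{\epsilon(t)}$ in \emph{finite dimension}. The paper \cite{LX2} treats a system with Hessian-driven damping in Hilbert spaces in which \emph{both} variables are regularized by $c/t^2$. Either feature gives a control of the multiplier that is not available for \eqref{sys} in general. We know of no earlier necessary and sufficient condition for \eqref{sys}, and of no earlier appearance of \eqref{ai} in this context.

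\subsection{Organization}

Section \ref{S2} proves estimates valid for every Tikhonov parameter. Section \ref{S3} treats fast rates, Section \ref{S4} weak convergence, and Section \ref{S5} strong convergence to the minimal norm solution. Section \ref{S6} contains the examples behind the necessity statements. Auxiliary lemmas are collected in the Appendix.

\section{Minimization properties}\label{S2}

We use the time $s=\theta^{-1}\ln(t/t_0)\in[0,+\infty)$. Functions keep their names, and a prime denotes $d/ds=\theta t\,d/dt$. Put
\begin{gather*}
\gamma=\theta(\alpha-1),\qquad \xi=\gamma-1,\qquad B=\theta^2t^2\beta,\qquad \kappa=B'/B=\theta(2+t\dot\beta/\beta),\\
\omega=B\epsilon=\theta^2R,\qquad \bar\omega(s)=1+\max_{[0,s]}\omega,\qquad G(s)=B(0)+\int_0^sB .
\end{gather*}
The functions $\bar\omega$ and $M$ are comparable. Assumption \ref{A1} gives $\xi\ge0$, $\kappa\le1$ and $\omega'\le\kappa\omega\le\omega$. Under Assumption \ref{A2} there are constants $\kappa_0,\kappa_1$ such that
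\begin{equation}\label{strict}
\xi>0,\qquad 0<\kappa_0\le\kappa\le\kappa_1<1,\qquad B\le G\le B/\kappa_0 .
\end{equation}
For $p\in\X$ and $\nu\in\Y$ define
\begin{align*}
F(p)&=\Lr(p,\lambda^*)-\Lr(x^*,\lambda^*), & \ell(p,\nu)&=F(p)+\ip{\nu}{Ap-b},\\
q(p)&=\tfrac12\big(\|p\|^2-\|x^*\|^2\big), & H(p)&=F(p)+\tfrac12\|Ap-b\|^2 .
\end{align*}
The functions $F$ and $H$ are convex and nonnegative, and $S=\{H=0\}$. For $N\ge0$ let $d_N=-\min(q+NH)\ge0$. By Lemma \ref{Lq}, $d_N\to0$ as $N\to\infty$. Along a trajectory, set
\begin{gather*}
y=x-x^*,\qquad\mu=\lambda-\lambda^*,\qquad z=(y,\mu),\qquad v=\mu+\mu',\\
r=B(Ax-b),\qquad n=r-\mu',\qquad \D=BF(x)+\|z'\|^2+\|r\|^2 .
\end{gather*}
After multiplication by $\theta^2t^2$, System \eqref{sys} reads
\begin{align}
x''+\gamma x'&=-B\nabla F(x)-BA^Tv-\omega x,\label{pr}\\
\mu''+\gamma\mu'&=BA(y+y')=r'+(1-\kappa)r.\label{du}
\end{align}
In particular,
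\begin{equation}\label{neq}
n'=-(1-\kappa)n+(\xi+\kappa)\mu' .
\end{equation}

The function $\E$ below is a version of the energy of \cite{ZLC,BN,HN,ZHF} in which the primal reference point is arbitrary.

\begin{lemma}\label{LE}
Let Assumption \ref{A1} hold. Along a trajectory, define for $p\in\X$
\begin{align*}
\E(s,p)&=BF(x)+\omega q(x)+\tfrac12\|x-p+x'\|^2+\tfrac\xi2\|x-p\|^2+\tfrac12\|v\|^2+\tfrac\xi2\|\mu\|^2,\\
W(s)&=\tfrac12\|z'\|^2+B\ell(x,\mu).
\end{align*}
Then
\begin{align}
\partial_s\E(s,p)&\le-(1-\kappa)BF(x)-(\omega-\omega')q(x)-\tfrac\omega2\|x-p\|^2-\xi\|z'\|^2+B\ell(p,v)+\omega q(p),\label{dE}\\
W'&=-\gamma\|z'\|^2+B'\ell(x,\mu)+2\ip{\mu'}{r}-\omega\ip{x}{x'}.\label{dW}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{pr} and \eqref{du}, the last four terms of $\E$ have the derivative
\begin{multline*}
\ip{x-p+x'}{x''+\gamma x'}+\ip{v}{\mu''+\gamma\mu'}-\xi\|z'\|^2\\
=-\ip{x-p+x'}{B\nabla F(x)+\omega x}+B\ip{v}{Ap-b}-\xi\|z'\|^2 .
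\end{multline*}
The first two have the derivative $B'F(x)+\omega'q(x)+\ip{x'}{B\nabla F(x)+\omega x}$. Now \eqref{dE} follows from
\[
\ip{\nabla F(x)}{x-p}\ge F(x)-F(p),\qquad \ip{x}{x-p}=q(x)-q(p)+\tfrac12\|x-p\|^2 .
\]
Identity \eqref{dW} is the sum of
\begin{align*}
\big(\tfrac12\|z'\|^2\big)'&=-\gamma\|z'\|^2-B\ip{\nabla F(x)+A^T\mu}{x'}-\omega\ip{x}{x'}+\ip{\mu'}{r},\\
\big(B\ell(x,\mu)\big)'&=B'\ell(x,\mu)+B\ip{\nabla F(x)+A^T\mu}{x'}+\ip{\mu'}{r}.\qedhere
\end{align*}
\end{proof}

With $p=x^*$, inequality \eqref{dE} bounds the energy in terms of $\int_0^s\omega$, which is unbounded under \eqref{div}. The next lemma replaces this integral by the maximum $\bar\omega(s)$. The averaged model $\Psi$ in its proof is in the spirit of Nesterov's dual averaging \cite{Nes}. Comparing with a point of the trajectory instead of a solution is familiar from last-iterate analyses such as \cite{SZ}.

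\begin{lemma}\label{Lkey}
Let Assumption \ref{A2} hold. For every trajectory there is a constant $C$ such that, for all $T>0$ and $N\ge0$,
\begin{multline}\label{key}
\D(T)+\|z(T)\|^2+\omega(T)\|y(T)\|^2+\int_0^T\D\\
\le C\Big(1+d_N\bar\omega(T)+N\omega(T)H(x(T))+N\int_0^T(\epsilon-\epsilon')BH(x)\Big).
\end{multline}
The constant depends only on the parameters of System \eqref{sys} and on an upper bound for $\|A\|$, $\|x^*\|$, $\|z(0)\|$, $\|z'(0)\|$ and $F(x(0))$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be small, depending only on $\gamma,\kappa_0,\kappa_1$. In this proof, the constants in $\mathcal O(\delta)$ and the positive constants $c_i$ depend only on these three numbers. Set $\Lambda=\bar\omega(T)/\delta$, so that $\Lambda\ge1/\delta$ and $\omega\le\delta\Lambda$ on $[0,T]$. We work on this interval.

\emph{Step 1: the weights.} Let $K$ solve
\[
K'=\frac{B(1-\epsilon K)^2}{\Lambda-\epsilon(G-B)},\qquad K(0)=\frac{B(0)}\Lambda .
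\]
By \eqref{strict}, $\epsilon G\le\delta\Lambda/\kappa_0$. As long as $K\le2G/\Lambda$, we thus have $\epsilon K=\mathcal O(\delta)$ and $\Lambda K'=(1+\mathcal O(\delta))B$, and so $\Lambda K=(1+\mathcal O(\delta))G$. For small $\delta$, it follows that $K$ exists on $[0,T]$ and obeys these estimates there. Define
\[
J=\frac{\Lambda-\epsilon(G-B)}{1-\epsilon K},\qquad g=\frac{JK-G}{B},\qquad \eta=\omega-J',\qquad \chi=\frac{\eta K}{B}.
\]
Then $J=(1+\mathcal O(\delta))\Lambda$ and $g=\mathcal O(\delta)$. The definitions give
\begin{equation}\label{wt}
JK'=B-\omega K,\qquad J=\Lambda+(1+g)\omega,\qquad (gB)'=-\eta K,\qquad g'=-\kappa g-\chi .
\end{equation}
Differentiating $J=\Lambda+(B+gB)\epsilon$, we find $(1-\epsilon K)\eta=(1-\kappa)\omega-(1+g)B\epsilon'$. Therefore
\begin{equation}\label{eta}
0\le\eta\le2B(\epsilon-\epsilon'),\qquad \frac{\eta}{2\Lambda}\le\chi\le\frac{2\eta}{\kappa_0\Lambda}.
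\end{equation}
Since $\Lambda\le J\le(1+2\delta)\Lambda$, we have $\int_I\eta\le3\delta\Lambda$ on every interval $I\subset[0,T]$ of length at most one. For such intervals,
\begin{equation}\label{chi}
\int_I\chi=\mathcal O(\delta).
\end{equation}

\emph{Step 2: an averaged multiplier.} Let $a=B/(JK)$, which lies in $[\kappa_0/2,2]$. Define $m$ by $m'=a(v-m)$ and $m(0)=\mu(0)$. Then $(m-\mu)'=-a(m-\mu)+(a-1)\mu'$. Together with \eqref{neq}, this shows that $u=\|m-\mu\|^2+\|n\|^2$ satisfies $u'\le-c_1u+c_2\|\mu'\|^2$. Thus
\[
u(s)\le\e^{-c_1s}u(0)+c_2\int_0^s\e^{-c_1(s-\tau)}\|\mu'(\tau)\|^2d\tau .
\]
By \eqref{chi}, $\int_\tau^T\chi(s)\e^{-c_1(s-\tau)}ds=\mathcal O(\delta)$ for all $\tau\in[0,T]$. With $U=u(0)+\int_0^T\|\mu'\|^2$, Fubini's theorem yields
\begin{equation}\label{uest}
u(T)+\int_0^Tu\le c_3U,\qquad \int_0^T\chi u=\mathcal O(\delta)\,U .
\end{equation}

\emph{Step 3: the Lyapunov function.} Put $\Psi(s,p)=q(p)+K\ell(p,m)$ and
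\[
V(s,p)=\E(s,p)+g\big(W+\omega q(x)\big)-J\Psi(s,p)-2\Lambda NH(p).
\]
By \eqref{wt}, $J(Km)'=Bv-\omega Km$, and hence
\[
\partial_s\big(J\Psi(s,p)\big)=B\ell(p,v)+\omega q(p)-\eta\Psi(s,p).
\]
By \eqref{dW} and \eqref{wt},
\[
\big(g(W+\omega q(x))\big)'=-\tfrac12(\kappa g+\chi)\|z'\|^2-\eta K\ell(x,\mu)+(g\omega)'q(x)+g\big(2\ip{\mu'}r-\gamma\|z'\|^2\big).
\]
We combine these two identities with \eqref{dE}. The total coefficient of $q(x)$ is $-\omega+J'=-\eta$, and
\[
-\eta q(x)-\eta K\ell(x,\mu)=-\eta\Psi(s,x)+\chi\ip{m-\mu}{r}.
\]
Since $r=\mu'+n$, we have $\ip{m-\mu}r\le\frac12\|\mu'\|^2+u$. For small $\delta$ we conclude that
\begin{equation}\label{dV}
\partial_sV(s,p)\le-(1-\kappa_1)BF(x)-\tfrac\xi2\|z'\|^2+\eta\big(\Psi(s,p)-\Psi(s,x)\big)-\tfrac\chi2\|x'\|^2+(\chi+\mathcal O(\delta))u .
\end{equation}

\emph{Step 4: maximizing over $p$.} We may assume $\Lambda\ge4\gamma$. The function $V(s,\cdot)$ is continuous and $(J-\gamma)$-strongly concave, so it has a maximizer $p_s$. Let $\bar V(s)=V(s,p_s)$.

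The inequality $V(s,p_s)\ge V(s,x^*)$ shows that $p_s$ and $F(p_s)$ are bounded on $[0,T]$. Hence the $C^1$ functions $V(\cdot,p_\tau)$, $\tau\in[0,T]$, have a common Lipschitz constant, and their supremum $\bar V$ is Lipschitz. Wherever $\bar V$ is differentiable, $\bar V'(s)=(\partial_sV)(s,p_s)$, because $\bar V-V(\cdot,p_s)$ has a minimum at $s$.

Let $d=x(s)-p_s$. We have
\[
V(s,p_s)-V(s,x)\ge\tfrac{J-\gamma}2\|d\|^2,\qquad \E(s,p_s)-\E(s,x)=\tfrac\gamma2\|d\|^2+\ip d{x'}.
\]
Using $J\ge4\gamma$ and $H\ge0$, we deduce
\[
J\big(\Psi(s,p_s)-\Psi(s,x)\big)\le-\frac J4\|d\|^2+\ip d{x'}+2\Lambda NH(x)\le\frac{\|x'\|^2}J+2\Lambda NH(x).
\]
By \eqref{eta}, $\eta/J^2\le2\chi/\Lambda\le\chi/2$. So \eqref{dV} gives, almost everywhere,
\begin{equation}\label{dVbar}
\bar V'\le-(1-\kappa_1)BF(x)-\tfrac\xi2\|z'\|^2+(\chi+\mathcal O(\delta))u+4N(\epsilon-\epsilon')BH(x).
\end{equation}

\emph{Step 5: the endpoints.} At $s=0$ we have $JK\le2B(0)$, and $\E(0,p)-\frac\gamma2\|p\|^2$ is affine in $p$. Since $F\ge0$ and $0\le J-2\gamma\le2\Lambda$,
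\[
V(0,p)\le C-(J-2\gamma)q(p)-2\Lambda NH(p)\le C-(J-2\gamma)(q+NH)(p)\le C+2\Lambda d_N ,
\]
with $C$ as in the statement. At $s=T$ we use $\Psi(T,x^*)=H(x^*)=0$, $\xi>0$, $g=\mathcal O(\delta)$ and $W=\frac12\|z'\|^2+BF(x)+\ip\mu{\mu'+n}$. These give
\[
\bar V(T)\ge V(T,x^*)\ge c_4\big(BF(x)+\|z\|^2+\|z'\|^2\big)+(1+g)\omega q(x)-\mathcal O(\delta)u(T).
\]
Moreover, $q(x)\ge\frac14\|y\|^2-2d_N-NH(x)$ by Lemma \ref{Lq}.

Now integrate \eqref{dVbar} over $[0,T]$. By \eqref{uest}, the terms containing $u$ contribute at most $\mathcal O(\delta)U$. For small $\delta$ this is at most $C+\frac\xi4\int_0^T\|z'\|^2$, and the integral is absorbed. We obtain \eqref{key} with $BF(x)+\|z'\|^2$ in place of $\D$. The terms with $r$ are added by means of $\|r\|^2\le2\|\mu'\|^2+2u$ and \eqref{uest}.
\end{proof}

\begin{theorem}\label{Tgen}
Let Assumption \ref{A2} hold, and let $(x,\lambda)$ be a trajectory.
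\begin{itemize}
\item[(i)] As $t\to+\infty$,
\begin{gather*}
\Lr(x(t),\lambda^*)-\Lr(x^*,\lambda^*)+|f(x(t))-f(x^*)|=\mathcal O\Big(\frac{M(t)}{t^2\beta(t)}\Big),\qquad
\|Ax(t)-b\|=\mathcal O\Big(\frac{\sqrt{M(t)}}{t^2\beta(t)}\Big),\\
\|\lambda(t)\|+t\|(\dot x(t),\dot\lambda(t))\|=\mathcal O\big(\sqrt{M(t)}\big),\qquad
\|x(t)-x^*\|^2=\mathcal O\Big(\frac{M(t)}{1+R(t)}\Big).
\end{gather*}
\item[(ii)] If $R$ is unbounded, every $\mathcal O$ in (i) can be replaced by $o$.
\item[(iii)] $M(t)/(t^2\beta(t))\to0$, $H(x(t))\to0$, and $q(x(t))\ge\frac14\|x(t)-x^*\|^2-o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Taking $N=0$ in \eqref{key}, we get
\begin{equation}\label{key0}
\D(T)+\|z(T)\|^2+\omega(T)\|y(T)\|^2+\int_0^T\D\le C\bar\omega(T).
\end{equation}
This and $|f(x)-f(x^*)|\le F(x)+\|\lambda^*\|\,\|Ax-b\|$ give (i).

(ii) We have $BH(x)\le C\D$. By \eqref{key0}, for $0\le s_1\le T$,
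\[
\omega(T)H(x(T))+\int_{s_1}^T(\epsilon-\epsilon')BH(x)\le C\epsilon(s_1)\Big(\max_{[0,T]}\D+\int_0^T\D\Big)\le C\epsilon(s_1)\bar\omega(T).
\]
Since $\bar\omega(T)\to\infty$, the left side of \eqref{key} divided by $\bar\omega(T)$ has upper limit at most $C(d_N+N\epsilon(s_1))$. Let $s_1\to\infty$ and then $N\to\infty$.

(iii) As $B$ increases to $+\infty$, we have $\bar\omega(s)/B(s)\le\bar\omega(s_1)/B(s)+\epsilon(s_1)$ for $s\ge s_1$. Hence $\bar\omega/B\to0$, and $H(x)\le C\D/B\to0$. The last claim follows from Lemma \ref{Lq}.
\end{proof}

\section{Fast convergence rates}\label{S3}

Fix a smooth function $\psi\ge0$ with compact support in $(0,1)$ and $\int\psi=1$. For an interval $I=[s-1,s]$, write
\[
[h]_I=\int_I\psi(\tau-s+1)h(\tau)\,d\tau .
\]
In these averages we may integrate by parts without boundary terms. Note that $B(s)/\e\le B\le B(s)$ and $\omega\ge\omega(s)/\e$ on $I$.

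\begin{theorem}\label{Tfast}
Let Assumption \ref{A2} hold.
\begin{itemize}
\item[(i)] If $R$ is bounded, then every trajectory is bounded and satisfies
\begin{gather*}
\Lr(x(t),\lambda^*)-\Lr(x^*,\lambda^*)+|f(x(t))-f(x^*)|+\|Ax(t)-b\|=o\Big(\frac1{t^2\beta(t)}\Big),\\
\|(\dot x(t),\dot\lambda(t))\|=o\Big(\frac1t\Big),\qquad
\int_{t_0}^{+\infty}t\Big(\beta F(x)+\|(\dot x,\dot\lambda)\|^2\Big)dt<+\infty .
\end{gather*}
\item[(ii)] If $R$ is unbounded, there is an admissible problem with $f=0$ and a trajectory along which $t^2\beta(t)\|Ax(t)-b\|$ is unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is proved in Example \ref{Ex1}. Let $R$ be bounded. By \eqref{key0}, $z$ and $\D$ are bounded and $\D$ is integrable. It remains to show that $\D\to0$.

Let $I=[s-1,s]$ with $s\to\infty$. By \eqref{dW}, $|W|+|W'|\le C\sqrt\D$. Therefore
\begin{equation}\label{W0}
|W(s)|\le\int_I\big(|W|+|W'|\big)\to0 .
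\end{equation}
The term $B\ell(x,\mu)$ in $W$ has no sign, so we bound it from below. For $p\in\X$, convexity, \eqref{pr} and an integration by parts give
\begin{equation}\label{test}
[B\ell(x,v)]_I-[B\ell(p,v)]_I\le-\big[\ip{x''+\gamma x'+\omega x}{x-p}\big]_I\le C\Big(\int_I\|x'\|^2+\max_I\|x-p\|\Big).
\end{equation}
Here $[B\ell(x,v)]_I=[BF(x)+\ip vr]_I\to0$. Take $p=x(s)$. Then the right side of \eqref{test} tends to $0$. Since $r$ is bounded and $\int_I\|v-\mu(s)\|\to0$,
\[
[B\ell(x(s),v)]_I=[B]_I\,\ell(x(s),\mu(s))+o(1).
\]
As $[B]_I/B(s)\in[1/\e,1]$, we obtain $\liminf_{s\to\infty}B\ell(x,\mu)\ge0$.

By \eqref{W0}, it follows that $z'\to0$ and $B\ell(x,\mu)\to0$. Equation \eqref{neq} now gives $n\to0$, so $r\to0$. Finally, $BF(x)=B\ell(x,\mu)-\ip\mu r\to0$.
\end{proof}

\begin{remark}
Since $\omega(s)\le\e\int_{s-1}^s\omega$, the condition $\int_{t_0}^\infty t\beta\epsilon\,dt<+\infty$ of \cite[Theorems 3.1 and 4.2]{ZHF} forces $R\to0$. It is thus strictly stronger than boundedness of $R$.
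\end{remark}

\section{Weak convergence of the trajectory}\label{S4}

As in \cite[Lemma 3.1]{LX1}, the component of the multiplier in $\ker A^T$ can be computed. Let $\Pi$ be the orthogonal projection onto $\ker A^T$. Since $\Pi A=0$, equation \eqref{du} gives $\Pi\mu''+\gamma\Pi\mu'=0$. Hence
\begin{equation}\label{lim}
\Pi\mu(s)\to\Pi\Big(\mu(0)+\frac{\mu'(0)}\gamma\Big)=\lambda_\infty-\lambda^*,\qquad
\lambda_\infty:=\operatorname{Proj}_{S_d}\Big(\lambda(t_0)+\frac{t_0}{\alpha-1}\dot\lambda(t_0)\Big).
\end{equation}

\begin{theorem}\label{Tweak}
Let Assumption \ref{A2} hold.
\begin{itemize}
\item[(i)] If $R$ is bounded, then along every trajectory $\lambda(t)\rightharpoonup\lambda_\infty$ and $x(t)$ converges weakly to a point of $S$. If \eqref{div} holds as well, then $\|x(t)-x^*\|\to0$.
\item[(ii)] If $R$ is unbounded, there is an admissible problem with $f=0$ and a trajectory along which $\lambda(t)$ is unbounded.
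\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is proved in Example \ref{Ex1}. Let $R$ be bounded. By the proof of Theorem \ref{Tfast}, $z$ is bounded, $\D$ is integrable, $\D\to0$ and $W\to0$.

Fix $p\in\X$ and divide \eqref{test} by $[B]_I$, which tends to $+\infty$. This gives $\liminf_{s\to\infty}\ell(p,\mu(s))\ge0$. So every weak cluster point $\bar\mu$ of $\mu$ satisfies $\ell(p,\bar\mu)\ge0=\ell(x^*,\bar\mu)$ for all $p$. Since $\nabla F(x^*)=0$, this means $A^T\bar\mu=0$. By \eqref{lim}, $\bar\mu=\Pi\bar\mu=\lambda_\infty-\lambda^*$. Hence $\lambda\rightharpoonup\lambda_\infty$.

For the primal variable we use a function that does not contain $\|\mu\|^2$. For $p\in S$, let
\[
Z=\frac\gamma2\|x-p\|^2+\ip{x-p}{x'}+\frac GBW=\frac\gamma2\|x-p\|^2+o(1).
\]
By \eqref{pr}, convexity and $\ell(p,v)=0$,
\[
Z'\le\|x'\|^2-B\ell(x,\mu)-\ip{\mu'}r-\omega\ip x{x-p}+\Big(1-\frac{\kappa G}B\Big)W+\frac GBW' .
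\]
By \eqref{dW}, the terms with $B\ell(x,\mu)$ cancel. Since $x$ and $G/B$ are bounded and $x'\to0$, we obtain
\begin{equation}\label{dZ}
Z'\le C\D-\omega\ip x{x-p}+\omega\,o(1).
\end{equation}

If $\int_0^\infty\omega<\infty$, then the bounded function $Z$ has an integrable upper bound on its derivative, so it converges. Thus $\|x-p\|$ converges for every $p\in S$. Weak cluster points of $x$ lie in $S$, because $H(x)\to0$. Lemma \ref{Lopial} gives weak convergence.

If $\int_0^\infty\omega=\infty$, which is \eqref{div}, take $p=x^*$. By Theorem \ref{Tgen}(iii),
\[
\ip xy=q(x)+\tfrac12\|y\|^2\ge Z/\gamma-o(1).
\]
So \eqref{dZ} becomes $Z'\le-\frac\omega\gamma Z+\omega\,o(1)+C\D$. Lemma \ref{Lode} gives $\limsup Z\le0$, that is, $y\to0$.
\end{proof}

When the range of $A$ is closed, boundedness of $R$ is not needed for the convergence of the multiplier.

\begin{proposition}\label{Pdual}
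Let Assumption \ref{A2} hold. If $\nabla f$ is Lipschitz continuous and $A$ has closed range, then $\|\lambda(t)-\lambda_\infty\|\to0$ along every trajectory.
\end{proposition}

\begin{proof}
By \eqref{pr}, the function $h=A^T\mu+x'/B$ satisfies
\[
h'+h=-\nabla F(x)-\epsilon x-(\xi+\kappa)x'/B .
\]
Since $F\ge0$ has a Lipschitz gradient, $\|\nabla F(x)\|^2\le CF(x)\to0$. By \eqref{key0}, $\epsilon^2\|y\|^2\le C\epsilon\bar\omega/B\to0$ and $x'/B\to0$. Hence $h\to0$, and so $A^T\mu\to0$. As the range is closed, $\|\mu-\Pi\mu\|\le C\|A^T\mu\|$. Now use \eqref{lim}.
\end{proof}

\section{Strong convergence of the primal trajectory to the minimal norm solution}\label{S5}

\begin{theorem}\label{Tstrong}
Under Assumption \ref{A2}, the following statements are equivalent.
\begin{itemize}
\item[(a)] For every admissible problem and every trajectory, $\|x(t)-x^*\|\to0$.
\item[(b)] For every admissible problem and every trajectory, $x(t)\rightharpoonup x^*$.
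\item[(c)] Conditions \eqref{div} and \eqref{ai} hold.
\end{itemize}
Moreover, all primal trajectories of all admissible problems are bounded if and only if \eqref{ai} holds.
\end{theorem}

\begin{proof}
If \eqref{ai} holds, then $x$ is bounded by Theorem \ref{Tgen}(i). If it fails, Example \ref{Ex2} provides an unbounded primal trajectory. This proves the last assertion, and shows that (b) implies \eqref{ai}.

Assume (c). If $R$ is bounded, (a) follows from Theorem \ref{Tweak}(i). If $R$ is unbounded, Theorem \ref{Tgen}(ii) gives $\|x-x^*\|^2=o(M/(1+R))=o(1)$. Clearly (a) implies (b).

It remains to show that (b) implies \eqref{div}. If \eqref{div} fails, choose $s_1$ with $\int_{s_1}^\infty\omega\le\gamma/3$. Take $\X=\Y=\R$, $f=0$, $A=0$ and $b=0$, so that $x^*=0$. The solution of $x''+\gamma x'+\omega x=0$ on $[0,\infty)$ with $x(s_1)=1$ and $x'(s_1)=0$ satisfies
\[
x(s)=1-\frac1\gamma\int_{s_1}^s\big(1-\e^{-\gamma(s-\tau)}\big)\omega(\tau)x(\tau)\,d\tau .
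\]
On $[s_1,\infty)$ this gives first $|x|\le\frac32$ and then $x\ge\frac12$. So (b) fails.
\end{proof}

On the whole range of Assumption \ref{A1}, which includes $\alpha=3$, $\theta=\frac12$, $\beta\equiv1$, we prove a sufficient condition. It covers $\beta\epsilon=c/t^\sigma$ for every $\sigma<2$. The proof adapts the weak lower semicontinuity argument of \cite{CPS,LHX} and the feasibility estimate of \cite{HHF}.

\begin{theorem}\label{Tbdry}
Let Assumption \ref{A1} hold with $\epsilon(t_0)>0$, and suppose that $\int_{t_0}^t\tau\beta(\tau)\epsilon(\tau)\,d\tau=\mathcal O(R(t))$. Then along every trajectory
\[
\|x(t)-x^*\|\to0,\qquad \Lr(x(t),\lambda^*)-\Lr(x^*,\lambda^*)=o(\epsilon(t)).
\]
\end{theorem}

\begin{proof}
The function $Q(s)=\int_0^s\omega$ satisfies $0<Q\le CQ'=C\omega$ for large $s$. Hence $Q\to\infty$ and $\omega\to\infty$. Write $\E=\E(s,x^*)$. By \eqref{dE},
\begin{equation}\label{crude}
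\E'\le-(\omega-\omega')q(x),\qquad\text{where }\omega-\omega'\ge0 .
\end{equation}
The function $\E+\frac\omega2\|x^*\|^2$ is a sum of nonnegative terms. Since $q\ge-\frac12\|x^*\|^2$, its derivative is at most $\frac\omega2\|x^*\|^2$. So its maximum over $[0,s]$ is $\mathcal O(1+Q(s))=\mathcal O(\omega(s))$. It follows that $F(x)=\mathcal O(\epsilon)$, and that $w=v+\xi\mu$ satisfies $\max_{[0,s]}\|w\|=\mathcal O(\sqrt{\omega(s)})$.

By \eqref{du}, $(r-w)'=-(1-\kappa)(r-w)-(1-\kappa)w$. As $1-\kappa\ge0$, variation of constants gives
\[
\|r(s)-w(s)\|\le\|r(0)-w(0)\|+\max_{[0,s]}\|w\| .
\]
Therefore $\|Ax-b\|=\mathcal O(\sqrt\omega/B)=\mathcal O(\epsilon/\sqrt\omega)$. Thus $H(x)\to0$, and Lemma \ref{Lq} gives $q(x)\ge\frac14\|y\|^2-o(1)$.

We insert $q(x)\ge-o(1)$ in \eqref{crude} and use $\int_0^s(\omega-\omega')\le Q(s)+\omega(0)=\mathcal O(\omega(s))$. This yields $\limsup\E/\omega\le0$. Since $\E/\omega\ge F(x)/\epsilon+\frac14\|y\|^2-o(1)$, both claims follow.
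\end{proof}

For closed range, strong convergence can be guaranteed even when \eqref{ai} fails.

\begin{proposition}\label{Pclosed}
Let Assumption \ref{A2} hold, with $R(t)\to+\infty$ and $\liminf_{t\to\infty}t\dot R(t)/R(t)\ge0$. If $\nabla f$ is Lipschitz continuous and $A$ has closed range, then $\|x(t)-x^*\|\to0$ along every trajectory.
\end{proposition}

\begin{proof}
By Proposition \ref{Pdual}, $\mu$ is bounded. So $\E=\E(s,x^*)$ satisfies
\[
\E\le BF(x)+\omega q(x)+C\big(1+\|y\|^2+\|z'\|^2\big).
\]
For large $s$ we have $\omega\ge1$ and $(1-\kappa_1)\omega\le\omega-\omega'\le2\omega$. Also $q(x)\ge-o(1)$. Hence \eqref{dE} gives $\E'\le-c\E+o(\omega)$ for some $c>0$. Since $\liminf\omega'/\omega\ge0$, the function $Z=\max\{\E/\omega,0\}$ satisfies $Z'\le-\frac c2Z+o(1)$ almost everywhere. By Lemma \ref{Lode}, $Z\to0$. Finally, $\frac14\|y\|^2-o(1)\le q(x)\le Z$.
\end{proof}

\begin{remark}\label{Rscope}
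Two questions remain open. First, when only Assumption \ref{A1} holds, we have the sufficient condition of Theorem \ref{Tbdry} but no characterization. Second, the objective that proves the necessity of \eqref{ai} has in general only a uniformly continuous gradient. Its gradient is Lipschitz under the extra condition in Example \ref{Ex2}. We do not know whether \eqref{ai} is always necessary within the class of Lipschitz gradients. All other necessity statements are proved with $f=0$.
\end{remark}

\section{Examples}\label{S6}

Assumption \ref{A2} is in force in this section. We use only the results of Section \ref{S2}, the averages $[\,\cdot\,]_I$ and Lemma \ref{Lsum}. All examples are built from the following \emph{block}:
\begin{equation}\label{block}
\min_{(x_1,x_2)\in\R^2}\ \varphi(x_1-1)\quad\text{s.t.}\quad\sigma_1x_1+\sigma_2x_2=\sigma_1 .
\end{equation}
Here $0<\sigma_1\le1$ and $0\le\sigma_2\le1$. The function $\varphi$ is either $0$ or the one-sided Huber function $\varphi_L$, $L>0$, given by $\varphi_L(0)=0$ and $\varphi_L'(u)=\min\{Lu_+,1\}$. The point $(1,0)$ is a solution with multiplier $\lambda^*=0$, so $\|x^*\|\le1$ and $\mu=\lambda$.

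We always start a block from zero positions and velocities. The constant in \eqref{key0} can then be taken the same for all blocks, and \eqref{pr} and \eqref{du} give
\begin{align}
x_1''+\gamma x_1'+\omega x_1+B\varphi'(x_1-1)&=-\sigma_1(Bv+\rho r),\label{b1}\\
x_2''+\gamma x_2'+\omega x_2&=-\sigma_2(Bv+\rho r),\label{b2}\\
\mu'+\gamma\mu&=r+\sigma_1B(0)+\int_0^s(1-\kappa)r,\label{b3}
\end{align}
where $r=\sigma_1B(x_1-1)+\sigma_2Bx_2$. By Lemma \ref{Lsum}, any sequence of blocks can be assembled into one admissible problem. That problem has a trajectory whose $k$th component is $2^{-k}$ times the trajectory of the $k$th block. We write $B_i,\omega_i,\epsilon_i$ for the values of $B,\omega,\epsilon$ at a time $s_i$.

The first example shows that the bounds on the multiplier and on the feasibility violation in Theorem \ref{Tgen}(ii) are optimal.

\begin{example}\label{Ex1}
Let $R$ be unbounded, and let $\zeta(t)>0$ tend to $0$. There is an admissible problem with $f=0$ and a trajectory such that
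\[
\limsup_{t\to\infty}\frac{\|\lambda(t)\|}{\zeta(t)\sqrt{M(t)}}=\limsup_{t\to\infty}\frac{t^2\beta(t)\|Ax(t)-b\|}{\zeta(t)\sqrt{M(t)}}=+\infty .
\]
The choice $\zeta=M^{-1/2}$ gives Theorems \ref{Tfast}(ii) and \ref{Tweak}(ii).
\end{example}

\begin{proof}
There are arbitrarily large $s_1$ with $\omega_1=\max_{[0,s_1]}\omega\ge1$. Take $\varphi=0$, $\sigma_2=0$ and $\sigma_1=c_0\sqrt{\omega_1}/B_1$, where $c_0\in(0,1)$ is fixed below. For large $s_1$ we have $\sigma_1\le1$. Here $x^*=(1,0)$ and $x_2\equiv0$. The constants $C$ below do not depend on $s_1$ or $c_0$.

The function $\widetilde\E=\E(s,0)+\omega/2$ satisfies $\widetilde\E\ge\frac12(\omega x_1^2+v^2)$ and $\widetilde\E(0)=\frac\rho2\sigma_1^2B(0)$. By \eqref{dE},
\[
\widetilde\E'\le B\ell(0,v)\le B\Big(\frac\rho2\sigma_1^2+\sigma_1\sqrt{2\widetilde\E}\Big).
\]
Integrating and using $G(s_1)\le B_1/\kappa_0$, we get $\max_{[0,s_1]}\widetilde\E\le C\sigma_1^2B_1^2=Cc_0^2\omega_1$. Hence $|x_1|\le Cc_0$ on $I=[s_1-1,s_1]$. By \eqref{du} and integration by parts,
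\[
C\max_I|\mu|\ge-[\mu''+\gamma\mu']_I=\sigma_1[B(1-x_1-x_1')]_I\ge\sigma_1B_1(\e^{-1}-Cc_0).
\]
Also $|r(s_1)|\ge\sigma_1B_1(1-Cc_0)$. For a small fixed $c_0$, both $\max_I|\mu|$ and $|r(s_1)|$ are therefore at least $c\sqrt{\bar\omega(s_1)}$, with $c>0$ independent of $s_1$. For the $k$th block, choose $s_1\ge k$ so large that $\zeta\le4^{-k}$ on $I$, and apply Lemma \ref{Lsum}.
\end{proof}

In the second example, $x_1$ charges the multiplier while $R$ is large. The function $\varphi$ then keeps $x_1$ from discharging it, and the multiplier acts on $x_2$ once $R$ has decreased.

\begin{example}\label{Ex2}
Suppose that \eqref{ai} fails. Choose a sequence of pairs $s_1\le s_2$ such that
\[
\omega_1=\max_{[0,s_2]}\omega,\qquad\frac{\omega_1}{1+\omega_2}\to+\infty .
\]
There is an admissible problem with uniformly continuous $\nabla f$ and a trajectory along which $x(t)$ is unbounded. If $\epsilon_1B_2/B_1\to0$ along the sequence, then $\nabla f$ can be taken $1$-Lipschitz.
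\end{example}

\begin{proof}
All limits, and the symbols $o$ and $\mathcal O$, refer to the sequence of pairs. We have $\omega_1\to\infty$, so $s_1\to\infty$ and $\epsilon_1\to0$. Take the blocks with
\[
\sigma_1=\frac{\sqrt{\omega_1}}{B_1},\qquad\sigma_2=\frac{\sqrt{1+\omega_2}}{B_2},\qquad\varphi=\varphi_L,\qquad\text{where }\ \frac{\epsilon_1B_2}{LB_1}\to0 .
\]
Both $\sigma_i$ tend to $0$. The choice $L=B_2/B_1$ is always allowed, and $L=1$ is allowed under the extra condition.

Let $T=s_2+j$, where the integer $j\ge1$ is fixed in Step 3. The constants $c,C>0$ below depend neither on the pair nor on $j$, while the $o$ and $\mathcal O$ terms may depend on $j$. On $[s_2,T]$ we have $\omega\le\e^j\omega_2$. Hence eventually $\bar\omega(T)\le2\omega_1$, and \eqref{key0} gives
\begin{equation}\label{budget}
\int_0^T\D\le C\omega_1 .
\end{equation}
We claim that $X=\max_{[0,T]}|x_2|$ is unbounded along the sequence. The result then follows by choosing the $k$th block with $X\ge4^k$ in Lemma \ref{Lsum}. Suppose, to the contrary, that $X$ is bounded.

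\emph{Step 1: the residual is essentially negative.} For all $u\in\R$ we have $u_+\le\varphi_L(u)+\sqrt{2\varphi_L(u)/L}$. Also $B\varphi(x_1-1)\le\D$ and $\int_0^TB=\mathcal O(B_2)$. By \eqref{budget} and the Cauchy--Schwarz inequality,
\begin{equation}\label{wall}
\int_0^T\sigma_1B(x_1-1)_+=\mathcal O\Big(\sigma_1\omega_1+\sigma_1\sqrt{\frac{B_2\omega_1}L}\Big)=\sqrt{\omega_1}\,\mathcal O\Big(\epsilon_1+\sqrt{\frac{\epsilon_1B_2}{LB_1}}\Big)=o(\sqrt{\omega_1}).
\end{equation}
Moreover, $\int_0^T\sigma_2B|x_2|=\mathcal O(\sqrt{1+\omega_2})=o(\sqrt{\omega_1})$. With $\hat r=\sigma_1B(1-x_1)_+\ge0$, we obtain
\begin{equation}\label{neg}
\int_0^T|r+\hat r|=o(\sqrt{\omega_1}).
\end{equation}

\emph{Step 2: the multiplier is charged by time $s_1$.} Let $\vartheta=\int_0^{s_1}\hat r$ and $I=[s_1-1,s_1]$. Solving \eqref{b3} for $\mu$ shows that $|\mu|\le2\int_0^{s_1}|r|+\sigma_1B(0)$ on $[0,s_1]$. Using \eqref{b3} again to bound $\mu'$, and then \eqref{neg}, we get
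\[
\int_I\big(|v|+|r|\big)\le C\vartheta+o(\sqrt{\omega_1}).
\]
Since $\sigma_1B\ge\sqrt{\omega_1}/\e$ on $I$, estimate \eqref{wall} also gives
\[
\sqrt{\omega_1}\int_I|x_1-1|\le C\vartheta+o(\sqrt{\omega_1}).
\]
Now average \eqref{b1} over $I$. Write $x_1=1+(x_1-1)$, integrate by parts, and use $\varphi'\ge0$. This yields
\[
\frac{\omega_1}\e\le[\omega]_I\le C\omega_1\int_I|x_1-1|+C\sqrt{\omega_1}\int_I\big(|v|+|r|\big)\le C\sqrt{\omega_1}\,\vartheta+o(\omega_1).
\]
So eventually $\vartheta\ge c\sqrt{\omega_1}$. By \eqref{neg}, for all $s\in[s_1,T]$,
\[
\int_0^s(1-\kappa)r\le-(1-\kappa_1)\vartheta+o(\sqrt{\omega_1}).
\]
Since $\gamma v=(\mu'+\gamma\mu)+\xi\mu'$, equation \eqref{b3} shows that eventually
\begin{equation}\label{stored}
\gamma v\le-c\sqrt{\omega_1}+|r|+\xi|\mu'|\qquad\text{on }[s_1,T].
\end{equation}

\emph{Step 3: the multiplier moves $x_2$.} By \eqref{budget}, some unit interval $I'\subset[s_2,T]$ satisfies $\int_{I'}\D\le C\omega_1/j$. Then $\int_{I'}(|r|+|\mu'|)\le C\sqrt{\omega_1/j}$. By \eqref{stored},
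\[
[Bv+\rho r]_{I'}\le\Big(-c+\frac C{\sqrt j}\Big)\sqrt{\omega_1}\,\min_{I'}B .
\]
Fix $j$ so that $C/\sqrt j\le c/2$. Since $\min_{I'}B\ge B_2$, equation \eqref{b2} gives
\[
\frac c2\sqrt{(1+\omega_2)\omega_1}\le[x_2''+\gamma x_2'+\omega x_2]_{I'}\le C(1+\e^j\omega_2)X=\mathcal O(1+\omega_2).
\]
This contradicts $\omega_1/(1+\omega_2)\to\infty$.
\end{proof}

The last example shows that, under the hypotheses of \cite[Theorem 5.1]{ZHF} alone, the lower limit in that theorem cannot be replaced by a limit.

\begin{example}\label{Ex3}
Let $\frac1{\alpha-1}<\theta<\frac12$ with $\alpha>3$, and let $\rho\ge0$, $\beta\equiv1$, $t_0=\e$ and
\[
\epsilon(t)=\frac{\exp\big(u(2+\sin u)\big)}{t^2},\qquad u=(\ln t)^{1/3}.
\]
Then Assumption \ref{A2} holds, $R(t)\to+\infty$ and $\int_{t_0}^\infty\beta\epsilon\,dt/t<+\infty$. If $\nabla f$ is Lipschitz and $A$ has closed range, then every trajectory converges strongly to $(x^*,\lambda_\infty)$. This covers finite-dimensional and unconstrained problems with Lipschitz gradient. However, there is an admissible problem with $1$-Lipschitz gradient and a trajectory with $\limsup_{t\to\infty}\|x(t)\|=+\infty$.
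\end{example}

\begin{proof}
We have $u\le\ln R\le3u$ and
\[
\frac{t\dot R}{R}=\frac{2+\sin u+u\cos u}{3u^2}.
\]
This quotient is at most $\frac43$ for $u\ge1$, so $\epsilon$ decreases to $0$, and the stated properties of the parameters follow. The quotient also tends to $0$, so Propositions \ref{Pdual} and \ref{Pclosed} give the convergence statement.

Let $s_2$ correspond to $u_2=\frac{3\pi}2+2\pi k$, where $\ln R=u_2$. At $u=u_2-\pi$ we have $\ln R=3(u_2-\pi)$. A maximizer $s_1$ of $\omega$ on $[0,s_2]$ therefore corresponds to some $u_1\in[u_2-\pi,u_2]$, and $\omega_1/(1+\omega_2)\to\infty$ as $k\to\infty$. Furthermore,
\[
\ln\frac{\epsilon_1B_2}{B_1}\le3u_1-2u_1^3+2(u_2^3-u_1^3)=-2u_2^3+\mathcal O(u_2^2)\to-\infty .
\]
So Example \ref{Ex2} applies with a $1$-Lipschitz gradient.
\end{proof}

\appendix
\section{Some auxiliary results}

The first lemma is a quantitative form of the classical convergence of Tikhonov minimizers.

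\begin{lemma}\label{Lq}
In the notation of Section \ref{S2}, $0\le d_N\le\frac12\|x^*\|^2$, $d_N\to0$ as $N\to\infty$, and
\[
q(p)\ge\tfrac14\|p-x^*\|^2-2d_N-NH(p)\qquad(p\in\X,\ N\ge0).
\]
Consequently, $H(x(s))\to0$ implies $q(x(s))\ge\frac14\|x(s)-x^*\|^2-o(1)$.
\end{lemma}

\begin{proof}
The function $\Phi=q+NH$ is $1$-strongly convex, vanishes at $x^*$, and is at least $-\frac12\|x^*\|^2$. This gives the bounds on $d_N$. It also shows that the minimizer $p_N$ of $\Phi$ satisfies $\|p_N\|\le\|x^*\|$ and $NH(p_N)\le\frac12\|x^*\|^2$. By weak lower semicontinuity, every weak cluster point of $p_N$ lies in $S$, and so $\liminf q(p_N)\ge0$. Since $d_N\le-q(p_N)$, we get $d_N\to0$. Finally, strong convexity gives
\[
\Phi(p)+\Phi(x^*)\ge2\Phi\Big(\frac{p+x^*}2\Big)+\frac14\|p-x^*\|^2\ge-2d_N+\frac14\|p-x^*\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lode}
Let $Z$ be locally absolutely continuous, with $Z'\le-aZ+a\,o(1)+h$ almost everywhere. Suppose that $a\ge0$ is continuous, $\int^\infty a=\infty$, and $h\ge0$ is integrable. Then $\limsup_{s\to\infty}Z(s)\le0$.
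\end{lemma}

\begin{proof}
Given $\delta>0$, choose $s_1$ such that the $o(1)$ term is at most $\delta$ on $[s_1,\infty)$ and $\int_{s_1}^\infty h\le\delta$. An integrating factor gives $Z(s)\le Z(s_1)\exp(-\int_{s_1}^sa)+2\delta$ for $s\ge s_1$.
\end{proof}

\begin{lemma}[Opial \cite{Op}]\label{Lopial}
Let $S\subset\X$ be nonempty and let $x:[0,\infty)\to\X$. Suppose that $\lim_{s\to\infty}\|x(s)-p\|$ exists for each $p\in S$, and that all weak sequential cluster points of $x(s)$ as $s\to\infty$ lie in $S$. Then $x(s)$ converges weakly to an element of $S$.
\end{lemma}

\begin{lemma}\label{Lsum}
Consider blocks \eqref{block} with data $(\sigma_{k,1},\sigma_{k,2},\varphi_k)$, $k\ge1$, and let $(x^k,\lambda^k)$ be their trajectories with zero initial data. On $\X=\ell^2(\mathbb N;\R^2)$ and $\Y=\ell^2(\mathbb N)$, put
\[
f(x)=\sum_{k\ge1}4^{-k}\varphi_k(2^kx_{k,1}-1),\qquad(Ax)_k=\sigma_{k,1}x_{k,1}+\sigma_{k,2}x_{k,2},\qquad b_k=2^{-k}\sigma_{k,1}.
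\]
This problem is admissible, $\nabla f$ is uniformly continuous, and $(2^{-k}x^k,2^{-k}\lambda^k)_{k\ge1}$ is a trajectory. If every $\varphi_k'$ is $1$-Lipschitz, so is $\nabla f$.
\end{lemma}

\begin{proof}
The $k$th term of $f$ is convex and vanishes at $0$. Its gradient has the single nonzero coordinate $2^{-k}\varphi_k'(2^kx_{k,1}-1)$, which is Lipschitz and bounded by $2^{-k}$. So the series of gradients converges uniformly, and the claims on $f$ follow. The operator $A$ is bounded. The point $((2^{-k},0))_{k\ge1}$ together with the multiplier $0$ belongs to $\Omega$.

Each block system is affine apart from the term $B\varphi_k'$, which lies between $0$ and $B$. On compact time intervals its coefficients are bounded uniformly in $k$. By Gronwall's inequality, $(x^k,\lambda^k)$ is bounded in $C^2$ on compact intervals, uniformly in $k$. Hence $(2^{-k}x^k,2^{-k}\lambda^k)_{k\ge1}$ is a $C^2$ curve in $\X\times\Y$. It solves \eqref{sys} componentwise.
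\end{proof}

\end{document}
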